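# How much mixing is needed to test conditional independence in time series?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing unconfoundedness with an auxiliary variable, or testing that a policy has no effect, leads to the conditional covariance between the policy and a response. We determine how well its time average can be learned from one stationary series. The policy rule and the response regression are unknown, with Hölder smoothness $r$ and $s$ in $q$ controls, and the β-mixing coefficients decay as $t^{-\kappa}$. Tests with root-$N$ power exist if $\max(r,s)+\min(\kappa,1)\min(r,s)>q/2$, and do not exist if the inequality is reversed. Below this threshold we find the minimax estimation rate up to logarithms. It is also the minimax testing rate whenever $r+s\ge q/2$. The upper bound is attained by matching observations across time blocks according to their visit numbers. The lower bound uses controls that respond to past shocks so as to conceal the dependence. The results extend to geometric mixing with a growing mixing time.

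**KEYWORDS** β-mixing, causal inference, conditional independence, minimax rate, nonparametric test

## 1 | INTRODUCTION

The approach to policy evaluation of Angrist and Kuersteiner (2011) models how policy is chosen and leaves the rest of the economy unspecified. It requires conditional independence (CI) of the policy and the potential outcomes, given observed controls. Cai, Fang, Lin, and Tang (2024) showed how to check this assumption in a time series: when a suitable auxiliary variable exists, CI makes it unrelated to the policy given the controls. They derived the null distribution of kernel statistics for this restriction under geometric β-mixing and smooth densities.

This leaves open how small a violation a time series can reveal, and how the answer depends on the memory of the economy. If the conditional means of the policy and the auxiliary variable were known, memory would be harmless, because the products of their residuals are martingale differences under the null. But these functions must be learned from controls that react to earlier shocks.

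We find the resulting cost. Suppose that the two functions have smoothness $r$ and $s$ in $q$ controls, and that $\beta(t)=O(t^{-\kappa})$. Apart from the case of equality, root-$N$ testing is possible exactly when

$$\max(r,s)+\min(\kappa,1)\min(r,s)>q/2. \tag{1}$$

Thus the mixing exponent is the fraction of the rougher function's smoothness that can be used. When $\max(r,s)<q/2$, the minimax error for the average conditional covariance is $N^{-1/2}+N^{-\gamma}$, up to logarithms in the second term, where

$$\gamma=\min\left\{\frac{r+s}{q},\ \frac{r+s+2\kappa\min(r,s)}{q+2(1+\kappa)\min(r,s)}\right\}. \tag{2}$$

For independent data, the threshold $r+s=q/2$ is due to Robins et al. (2008, 2009); see also Liu et al. (2017). For dependent data, the closest works are the CI test of Shi and Shah (2026), which extends Shah and Peters (2020), and the debiased estimator of Yu et al. (2026). Both require the product of two regression errors to be $o_p(N^{-1/2})$. Over Hölder classes this means $rs>q^2/4$, which is strictly stronger than (1) for every $\kappa>0$. Those papers allow nonstationarity or high-dimensional controls, which we do not. We know of no earlier result that determines the minimax rate of this problem as a function of the mixing rate.

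Several of our tools have precedents. Contrasts that cancel polynomials are used under rough independent designs by Aronow and Lopatto (2026) and Hou and Li (2026). The recursion in Step 3 below is the least mean squares rule analyzed by Cesa-Bianchi, Long, and Warmuth (1996), and we use the balancing property emphasized by Angelopoulos, Jordan, and Tibshirani (2025). Our lower bound combines moment matching, as in Wu and Yang (2019) and Zeng et al. (2024), with covariates chosen orthogonally to a running estimate, an idea related to Lattimore (2023). The main new ingredient is a stratification by visit number, together with its occupancy and variance bounds.

Section 2 gives the model, the statistic and the theorems. Section 3 works through an example, and Section 4 concludes. The Appendix contains the proofs.

## 2 | TESTING PROCEDURES

### 2.1 | Framework

We observe $(M_t,B_t,Z_t)$ for $t=1,\dots,N$. Here $M_t\in[0,1]^q$ contains the controls, $B_t$ is the policy, and $Z_t$ is a response. The policy need not be binary. To test unconfoundedness, take $Z_t$ to be a bounded function of the auxiliary variable and the controls. To test for a policy effect, take it to be the next outcome. Let $\mathcal F_{t-1}$ be generated by $M_t$ and all observations before date $t$.

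**Assumption 1.** The process $\{(M_t,B_t,Z_t)\}_{t\in\mathbb Z}$ is strictly stationary, $|B_t|\le1$, $|Z_t|\le 1$, and
$$E(B_t\mid\mathcal F_{t-1})=p(M_t),\qquad E(Z_t\mid\mathcal F_{t-1})=\mu(M_t).$$

**Assumption 2.** We have $p\in\mathcal C(r)$ and $\mu\in\mathcal C(s)$. The class $\mathcal C(\sigma)$ consists of functions whose derivatives through order $j=\lceil\sigma\rceil-1$ are bounded by $C_0$, with those of order $j$ being $(\sigma-j)$-Hölder with constant $C_0$.

**Assumption 3.** The β-mixing coefficients satisfy $\beta(t)\le(\tau/t)^\kappa$ for all $t\ge1$, where $\kappa>0$ and $\tau\ge1$.

Write $\mathcal P$ for the set of such laws. Assumption 1 says that the controls summarize the past for both conditional means; Cai et al. (2024) require this for the policy. The law of the controls is otherwise unrestricted and need not have a density. The time scale $\tau$ may grow with $N$.

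Put $\varepsilon_t=B_t-p(M_t)$ and $\zeta_t=Z_t-\mu(M_t)$, and define
$$c_t=E(\varepsilon_t\zeta_t\mid\mathcal F_{t-1}),\qquad \theta_N=\frac1N\sum_{t=1}^Nc_t,\qquad \theta_N^*=\frac1N\sum_{t=1}^N\varepsilon_t\zeta_t .$$
The null hypothesis is
$$\mathcal H_0:\ B_t\perp\!\!\!\perp Z_t\mid\mathcal F_{t-1},$$
and $\mathcal P_0\subset\mathcal P$ is the corresponding class. We measure a violation by $\theta_N$, which vanishes under $\mathcal H_0$. Like the estimands of Bojinov and Shephard (2019), it refers to the observed period. The infeasible statistic $\theta_N^*$ satisfies $E(\theta_N^*-\theta_N)^2\le16/N$, whatever the mixing rate.

Constants $c$ and $C$ depend only on $q,r,s,\kappa,C_0$. All $O_p$ statements are uniform over $\mathcal P$.

### 2.2 | Testing statistic

Suppose for now that $\max(r,s)<q/2$. Set
$$\rho=\frac{r+s}q,\qquad \nu=\frac{2\min(r,s)}q,\qquad \kappa_0=\min\Big\{\kappa,\frac\rho{1-\rho}\Big\},\qquad\vartheta=\frac{\kappa_0}{1+\kappa_0}.$$
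Then $\nu\le\rho<1$, $\vartheta\le\rho$ and $2\rho<1+\nu$. For $1\le\tau\le N^{\nu/(1+\nu)}$, define
$$k=(N\tau^{\kappa_0})^{1/(1+\nu+\nu\kappa_0)},\qquad m=k^\nu,\qquad w=(\tau/m)^{\kappa_0},\qquad\delta_N=wk^{-\rho}. \tag{3}$$
Direct calculation gives $w\le1$, $km=Nw$ and
$$\delta_N=\tau^{\kappa_0(1-\gamma)}N^{-\gamma}.$$
These quantities describe a series that spends a fraction $w$ of its time in about $k$ spells of length $m$.

Let $I$ be the least integer with $2^{Iq}\ge k$, and call the dyadic cubes of side $2^{-I}$ *cells*. Let $\phi(x)\in\mathbb R^{n_0}$ list the monomials of degree at most $q/2$, and write $\phi_t=\phi(M_t)$. The problem is symmetric in $B$ and $Z$, so we describe the statistic for $r\ge s$.

**Step 1: strata.** Put $L=\lceil(N/\tau)^\vartheta/\log N\rceil$. Cut the sample into consecutive blocks of length $T=\lceil N/L\rceil$, the last possibly shorter. Give each block one of $R=\lceil\log^9N\rceil$ colors, independently and uniformly. Date $t$ has *visit number* $j$ if it is the $j$th date in its block whose controls fall in the cell containing $M_t$. A *stratum* consists of all dates with the same cell, visit number, block color and block parity.

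A stratum therefore contains at most one date from each block. This is what protects the next step from feedback.

**Step 2: matching.** Put $d_1=\lceil\log_2N\rceil$, and organize each stratum as a tree with depths $d=0,\dots,2d_1$. Two dates share a node at depth $d$ if their controls lie in the same dyadic cube of side $2^{-I-d}$ and, when $d>d_1$, the dates agree modulo $2^{d-d_1}$. The deepest nodes are singletons.

For a list $\mathcal A$ of dates, set $G_{\mathcal A}=N^{-2}\mathrm{Id}+\sum_{u\in\mathcal A}\phi_u\phi_u^\top$. Say that $\mathcal A$ *covers* $t$ if $\phi_t^\top G_{\mathcal A}^{-1}\phi_t\le1$. In every node, start with two empty lists $\mathcal A,\mathcal A'$ and process all its dates in time order:

- If $\mathcal A$ does not cover $t$, append $t$ to $\mathcal A$.
- Otherwise, if $\mathcal A'$ does not cover $t$, append $t$ to $\mathcal A'$.
- Otherwise, $t$ is *matched* in this node.

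Assign $t$ to the deepest node in which it is matched. Using that node's lists as they stand at date $t$, put $g_{tt}=g'_{tt}=1$ and
$$g_{tu}=-\phi_u^\top G_{\mathcal A}^{-1}\phi_t\quad(u\in\mathcal A),\qquad g'_{tv}=-\phi_v^\top G_{\mathcal A'}^{-1}\phi_t\quad(v\in\mathcal A').$$
All other weights are zero. If $t$ is matched nowhere, put $D_t=1$ and set all its weights to zero. Otherwise put $D_t=0$.

**Step 3: unmatched dates.** If $x$ and $y$ lie in the same dyadic cube of side $2^{-i}$ with lower corner $x_0$, let $K_i(x,y)=\phi(2^i(x-x_0))^\top\phi(2^i(y-x_0))$. Otherwise let $K_i(x,y)=0$. Starting from $f_1=0$, define
$$K=\frac1{4n_0m}\sum_{i=0}^I\frac{K_i}{(I-i+1)^2},\qquad f_{t+1}=f_t+D_t\{Z_t-f_t(M_t)\}K(\cdot,M_t). \tag{4}$$

**Step 4: averaging.** Let $\widehat\theta_N$ be the average, over $R$ independent colorings, of
$$\frac1N\sum_{t=1}^N\Big[\Big(\sum_ug_{tu}B_u\Big)\Big(\sum_vg'_{tv}Z_v\Big)+D_tB_t\{Z_t-f_t(M_t)\}\Big]. \tag{5}$$

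**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\max(r,s)<q/2$ and $1\le\tau\le N^{\nu/(1+\nu)}$. Then*
$$\widehat\theta_N-\theta_N^*=O_p\Big(\delta_N\log^{13}N+\frac1{\sqrt N\log N}\Big).$$
*In particular, $\widehat\theta_N-\theta_N=O_p(N^{-1/2}+\delta_N\log^{13}N)$.*

Rejecting for large $|\widehat\theta_N|$ therefore detects every violation of larger order than this bound.

### 2.3 | Optimality and the root-$N$ threshold

The term $N^{-1/2}$ is unavoidable even for independent data without controls. The next theorem shows that $\delta_N$ is also unavoidable.

**Theorem 2.** *Under the conditions of Theorem 1, put $\underline\delta_N=\delta_N/\log^3N$.*

*(1) Every sequence of estimators $\widetilde\theta_N$ satisfies*
$$\liminf_{N\to\infty}\ \sup_{P\in\mathcal P}P(|\widetilde\theta_N-\theta_N|\ge\underline\delta_N)\ge1/2.$$

*(2) If $r+s\ge q/2$, every sequence of tests satisfies*
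$$\liminf_{N\to\infty}\Big\{\sup_{P\in\mathcal P_0}P(\text{reject})+\sup_{P\in\mathcal P}P(\text{accept},\ \theta_N\ge\underline\delta_N)\Big\}\ge1. \tag{6}$$

*Both statements remain true when $B_t$ and $Z_t$ are restricted to be binary.*

*Remark 1.* The obstacle is not a weak or invalid auxiliary variable. In the processes used in the proof, $Z_t=\pm1$. Let both one-step potential outcomes equal $Z_t$, and let the auxiliary variable be $Z_t$ times an independent uniform variable on $(0,1)$. It satisfies the exclusion restriction of Cai et al. (2024) at that horizon, and its sign reveals the potential outcome exactly.

For the next result, fix $\tau$ and allow any $r,s>0$. If $\max(r,s)\ge q/2$, tune the statistic with smaller exponents that lie below $q/2$ and satisfy (1). To estimate $\sigma^2=E(\varepsilon_t^2\zeta_t^2)$, run (4) with $D_t\equiv1$, once for $B$ and once for $Z$. Clip the predictions to $[-1,1]$, and let $\widehat\sigma^2$ be the average squared product of the two residuals.

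**Theorem 3.** *Fix $r,s,\kappa>0$ and $\tau\ge1$.*

*(1) If (1) holds, then $\sqrt N\,\widehat\theta_N/\widehat\sigma\to\mathcal N(0,1)$ in distribution, uniformly over laws in $\mathcal P_0$ with $\sigma$ bounded away from zero. For every $x_N\to\infty$, the two-sided test with a fixed normal critical value satisfies*
$$\sup_{P\in\mathcal P}P(\text{accept},\ |\theta_N|\ge x_NN^{-1/2})\to0.$$

*(2) If (1) is strictly reversed, there is an $\epsilon>0$ such that every sequence of tests satisfies (6) with $N^{-1/2+\epsilon}$ in place of $\underline\delta_N$.*

### 2.4 | An extension

A persistent series may mix geometrically, but on a long time scale. The theorems cover this case too.

**Corollary 1.** *Replace Assumption 3 by $\beta(t)\le\exp(-t/\tau)$. If $\max(r,s)<q/2$ and $1\le\tau=o(N^{\nu/(1+\nu)})$, then Theorem 1, with suitable tuning, and Theorem 2 hold with $\delta_N=(\tau/N)^{(r+s)/q}$.*

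When $r+s>q/2$, the longest mixing time compatible with root-$N$ testing is thus $N^{1-q/(2r+2s)}$, up to logarithms.

## 3 | AN EXAMPLE

Take six controls and twice differentiable functions, so that $q=6$ and $r=s=2$. The product condition $rs>q^2/4$ fails even for independent data. Table 1 gives the smallest detectable violation, which here equals the minimax estimation error.

**TABLE 1** Minimax rates for $q=6$ and $r=s=2$, ignoring logarithms.

| Mixing bound | Range | Rate |
|---|---|---|
| $t^{-\kappa}$ | $\kappa\ge1/2$ | $N^{-1/2}$ |
| $t^{-\kappa}$ | $0<\kappa<1/2$ | $N^{-(2+2\kappa)/(5+2\kappa)}$ |
| $\exp(-t/\tau)$ | $\tau\le N^{1/4}$ | $N^{-1/2}$ |
| $\exp(-t/\tau)$ | $N^{1/4}<\tau\ll N^{2/5}$ | $(\tau/N)^{2/3}$ |

With $p$ and $\mu$ known, every row would have rate $N^{-1/2}$. The loss comes entirely from learning them under dependence.

## 4 | CONCLUSION

Condition (1) states how memory and smoothness trade off in testing CI from one time series. Decay of order $1/t$ already gives the threshold for independent data, and slower decay raises it by a known amount.

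Three questions remain open: the logarithmic factors, including at equality in (1); the exact testing rate when $r+s<q/2$; and the gain from assuming a smooth density for the controls, which our lower-bound processes lack. The statistic was designed to establish the rates, and we have not studied its finite-sample performance.

## APPENDIX. MATHEMATICAL PROOFS

Throughout, $N$ is sufficiently large. We use the coupling of Berbee (1979) in the following form. Segments of the process separated by at least $t$ dates can be coupled with mutually independent copies, so that each segment differs from its copy with probability at most $\beta(t)$. Since $\beta\le1$, Assumption 3 also holds with $\kappa_0$ in place of $\kappa$.

### A.1 Proof of Theorem 1

Fix a coloring, and put $\Delta_t=\sum_ug_{tu}p(M_u)$ and $\Delta'_t=\sum_vg'_{tv}\mu(M_v)$. The two lists used for date $t$ are disjoint and exclude $t$. Hence $N$ times the difference between (5) and $\theta_N^*$ equals $U_1+U_2+U_3+U_4$, where
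$$U_1=\sum_t\Delta_t\Delta'_t,\qquad U_2=\sum_{t,u}g_{tu}\Delta'_t\varepsilon_u+\sum_{t,v}g'_{tv}\Delta_t\zeta_v,$$
$$U_3=\sum_{u\ne v}a_{uv}\varepsilon_u\zeta_v\quad\text{with}\quad a_{uv}=\sum_tg_{tu}g'_{tv},$$
$$U_4=\sum_tD_t\big[B_t\{Z_t-f_t(M_t)\}-\varepsilon_t\zeta_t\big].$$
Four lemmas bound these terms. Write $n_S$ for the size of stratum $S$.

**Lemma 1.** *For every sample and coloring:*

*(i) Each list has at most $C\log N$ members, and at most $C\log N$ dates are assigned to each node.*

*(ii) We have $|g_{tu}|\le1$ and $\sum_u|g_{tu}|\le C\sqrt{\log N}$. For each $u$, at most $C\log^2N$ dates $t$ have $g_{tu}\neq0$. The same holds for $g'$.*

*(iii) We have $|\Delta_t|+|\Delta'_t|\le C\sqrt{\log N}\,k^{-\nu/2}$, and*
$$|U_1|\le Ck^{-\rho}\log^2N\sum_Sn_S^{1-\rho}+C\log N,\qquad\sum_tD_t\le C\log N\sum_Sn_S^{1-\rho}.$$

*Proof.* Appending an uncovered date at least doubles $\det G_{\mathcal A}$, which lies between $N^{-2n_0}$ and $(CN)^{n_0}$. This bounds the list lengths. An empty list covers nothing, so no date is matched in a singleton. A date assigned to a node therefore belongs to a list of one of its at most $2^{q+1}$ children. This proves (i).

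If $\mathcal A$ covers $t$, put $y=G_{\mathcal A}^{-1}\phi_t$. Then
$$\sum_{u\in\mathcal A}g_{tu}^2+N^{-2}|y|^2=\phi_t^\top y\le1,\qquad\Big|\sum_ug_{tu}\phi_u\Big|=N^{-2}|y|\le\frac1N.$$
Together with (i), and the fact that each date lies in $2d_1+1$ nodes, this proves (ii).

For a date assigned at depth $d$, Taylor expansion and the last display give
$$|\Delta_t|\le C\sqrt{\log N}\,2^{-(I+d)r}+C/N,$$
and likewise for $\Delta'_t$ with exponent $s$. Hence $|\Delta_t\Delta'_t|\le C\log N\,(k^{-\rho}2^{-dq\rho}+1/N)$.

At most $C\log N\min(n_S,2^{dq})$ dates of $S$ are assigned at depth $d$. This follows from (i) for $d\le d_1$ and is trivial for $d>d_1$. Since $\sum_d\min(n_S,2^{dq})2^{-dq\rho}\le Cn_S^{1-\rho}$, the bound on $U_1$ follows. Finally, every unmatched date belongs to a list at the root of its stratum. ∎

**Lemma 2.** *For every coloring, $E\sum_Sn_S^{1-\rho}\le CRNw\log^2N$.*

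*Proof.* Splitting by color and parity multiplies the sum by at most $2R$, so we ignore these labels. Let $V_{Ql}$ count the visits to cell $Q$ in block $l$. The stratum $(Q,j)$ then has size $\#\{l:V_{Ql}\ge j\}\le L$. For an integer $1\le y\le L$,
$$W_y:=\sum_S\min(n_S,y)=\sum_Q\big(\text{sum of the $y$ largest $V_{Ql}$}\big).$$

Cut time into segments of an integer length $T'$, and couple the odd and even segments separately with independent copies. The expected number of altered dates is at most $N\beta(T')$. A sum $V$ of independent variables in $[0,T']$ satisfies $P(V>2EV+xT')\le\exp(-x)$, by exponential Markov applied to $V/T'$. Take $x=3\log N$. With probability at least $1-C/N$, all the coupled counts are then at most $2TP(M_1\in Q)+6T'\log N$. Since $W_y\le N$,
$$EW_y\le2yT+CykT'\log N+N\beta(T').$$

If $my^{\vartheta-1}\ge1$, choose $T'=\lceil my^{\vartheta-1}\rceil$. Using $km=Nw$ and $\kappa_0(1-\vartheta)=\vartheta$, we obtain
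$$EW_y\le2yT+CNwy^\vartheta\log N. \tag{A1}$$
If $my^{\vartheta-1}<1$, then $wy^\vartheta=\{\tau/(my^{\vartheta-1})\}^{\kappa_0}\ge1$, and (A1) is trivial.

Multiply (A1) by $y^{-\rho}$ and sum over the powers of two $y\le L$. Because $\vartheta\le\rho<1$,
$$E\sum_Sn_S^{1-\rho}\le2\sum_yy^{-\rho}EW_y\le CNL^{-\rho}+CNw\log^2N.$$
Now $\nu(1+\kappa_0)\le\rho/(1-\rho)$, so $k\ge N^{1-\rho}$. Consequently,
$$w=(k\tau/N)^\vartheta\ge(\tau/N)^{\vartheta\rho}\ge L^{-\rho}/\log N,$$
which finishes the proof. ∎

The next lemma controls dependence between different strata. It uses deletion differences in the spirit of Efron and Stein (1981). A bar denotes the average over the $R$ colorings.

**Lemma 3.** *We have $\overline U_2+\overline U_3=O_p(\sqrt N/\log N)$.*

*Proof.* Treat the two parities separately. Since $L\beta(T)\le L^{1+\kappa_0}(\tau/N)^{\kappa_0}\to0$, we may replace the blocks of one parity by independent copies. Condition first on the colorings.

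*Centering.* Let $\mathcal G_u$ be generated by $M_u$, the earlier observations in the block of $u$, and all other blocks. Assumption 1 and independence give $E(\varepsilon_u\mid\mathcal G_u)=E(\zeta_u\mid\mathcal G_u)=0$.

The coefficient $a_{uv}$ vanishes unless $u$ and $v$ share a stratum. It depends only on the dates and controls in that stratum, where $u$ is the only member from its block. Hence $a_{uv}$ is $\mathcal G_u$-measurable, and similarly $\mathcal G_v$-measurable. This remains true when other blocks are deleted and Step 2 is rerun with the original dates and colors.

*A variance inequality.* Let $\nabla_l$ be the change in a quantity caused by deleting block $l$. Put $\nabla_{\mathcal D}=\prod_{l\in\mathcal D}\nabla_l$, with $\nabla_\emptyset$ the identity. For an ordered pair $\mathbf l=(l,l')$ of distinct blocks, set
$$X_{\mathbf l}=\sum_{u\in l,\,v\in l'}\overline a_{uv}\varepsilon_u\zeta_v.$$
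Integrating out either of its two blocks makes $X_{\mathbf l}$ vanish, also after other blocks have been deleted. Therefore
$$E(X_{\mathbf l}X_{\mathbf j})=E\{(\nabla_{\mathbf j\setminus\mathbf l}X_{\mathbf l})(\nabla_{\mathbf l\setminus\mathbf j}X_{\mathbf j})\}. \tag{A2}$$
Indeed, in every additional term on the right, one factor is free of a block in which the other factor is centered.

The summands of $\nabla_{\mathcal D}X_{\mathbf l}$ are orthogonal. To see this, take a coordinate in which two index pairs differ, and condition on $\mathcal G$ at the later of the two dates. Applying $2xy\le x^2+y^2$ to (A2) gives
$$E\overline U_3^2\le C\,E\sum_{u\ne v}\ \sum_{|\mathcal D|\le2}(\nabla_{\mathcal D}\overline a_{uv})^2, \tag{A3}$$
where $\mathcal D$ excludes the blocks of $u$ and $v$.

*Counting differences.* Fix one coloring. Let $\mathcal W_t$ consist of the block of $t$ and the blocks of all list members in nodes containing $t$. Then $|\mathcal W_t|\le C\log^2N$. Deleting blocks outside $\mathcal W_t$ leaves those lists unchanged, and hence leaves the weights of $t$ unchanged.

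A second difference of $(g_{tu}g'_{tv})_{u,v}$ can thus be nonzero only if one deleted block lies in $\mathcal W_t$, and the other lies in $\mathcal W_t$ or in its version after the first deletion. So at most $C\log^4N$ sets $\mathcal D$ matter for each $t$. Lemma 1(ii), which also holds after deletions, yields
$$\sum_{u,v,\mathcal D}|\nabla_{\mathcal D}a_{uv}|\le CN\log^5N,\qquad\max_{u,v,\mathcal D}|\nabla_{\mathcal D}a_{uv}|\le C\log^2N.$$
The sum of squares is therefore at most $CN\log^7N$.

*Averaging over colors.* The difference $\nabla_{\mathcal D}a_{uv}$ vanishes unless two given blocks have the same color, an event of probability $1/R$. Cauchy–Schwarz and independence of the $R$ colorings give
$$E_{\rm color}(\nabla_{\mathcal D}\overline a_{uv})^2\le\frac2R\,E_{\rm color}(\nabla_{\mathcal D}a_{uv})^2.$$
By (A3), $E\overline U_3^2\le CN/\log^2N$.

For $U_2$, repeat the first three steps with single blocks in place of pairs. The bound on $\Delta_t$ and $\Delta_t'$ in Lemma 1(iii) gives $E\overline U_2^2\le CNk^{-\nu}\log^7N$. This suffices because $k\ge N^{1-\rho}$. ∎

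**Lemma 4.** *Let $D_t\in\{0,1\}$ be any $\mathcal F_{t-1}$-measurable variables with $E\sum_tD_t\le n$, where $n\ge km$. Put $d_t=D_t\{\mu(M_t)-f_t(M_t)\}$. Then*
$$E\sum_td_t^2\le Cnk^{-\nu},\qquad E|U_4|\le Cnk^{-\rho}.$$
*The first bound also holds when the recursion is run on $B$.*

*Proof.* Use the norm and inner product of the reproducing kernel Hilbert space of $K$, and note that $K(x,x)\le1/(2m)$. For $h\in\mathcal C(\sigma)$ with $\sigma<q/2$, let $h_i$ be its piecewise Taylor polynomial on cubes of side $2^{-i}$, and put $h_{-1}=0$. On each such cube, the rescaled coefficients of $h_i-h_{i-1}$ are $O(2^{-i\sigma})$. Hence
$$\|h-h_I\|_\infty\le Ck^{-\sigma/q},\qquad\|h_I\|^2\le Cm\sum_{i\le I}(I-i+1)^22^{i(q-2\sigma)}\le Cnk^{-2\sigma/q}. \tag{A4}$$

Put $e_t=d_t+D_t\zeta_t$. The recursion gives
$$\sum_te_th_I(M_t)=\langle f_{N+1},h_I\rangle,\qquad\|f_{N+1}\|^2=\sum_t\{2e_tf_t(M_t)+K(M_t,M_t)e_t^2\}.$$
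When $D_t=1$, write $f_t(M_t)=\mu_I(M_t)+(\mu-\mu_I)(M_t)-d_t$. Take expectations and set $X^2=E\|f_{N+1}\|^2+E\sum_td_t^2$. By (A4) and Cauchy–Schwarz,
$$X^2\le CX\sqrt n\,k^{-s/q}+n/m.$$
Thus $X\le C\sqrt n\,k^{-\nu/2}$. The argument for $B$ is identical.

Next,
$$U_4=\sum_t\varepsilon_td_t+\langle f_{N+1},p_I\rangle+\sum_t(p-p_I)(M_t)(d_t+D_t\zeta_t).$$
Martingale orthogonality and (A4) give
$$E|U_4|\le X+CX\sqrt n\,k^{-r/q}+C\sqrt n\le C(\sqrt n+nk^{-\rho}),$$
where we used $r\ge s$. Finally, $n\ge k^{1+\nu}\ge k^{2\rho}$ implies $\sqrt n\le nk^{-\rho}$. ∎

Given the colors, the indicators $D_t$ of Step 2 are $\mathcal F_{t-1}$-measurable. By Lemmas 1 and 2, Lemma 4 applies with $n=CRNw\log^3N$. It follows that $E|\overline U_1|+E|\overline U_4|\le CN\delta_N\log^{13}N+C\log N$. Lemma 3 completes the proof of Theorem 1. ∎

### A.2 Proof of Theorem 2

In this proof, let $(k,m,w)$ be any triple with $m$ a positive integer, $k$ at least a fixed positive power of $N$, and
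$$km=Nw,\qquad m\le k^\nu,\qquad w\le\min\{1,(\tau/m)^\kappa\}. \tag{A5}$$
We establish separation of order $wk^{-\rho}/\log^{2+\rho}N$.

This suffices for the theorem. If $\kappa=\kappa_0$, take $w$ from (3) and round its $m$ down. If $\kappa>\kappa_0$, take $m=\lfloor\tau\rfloor$ and $w=1$. In both cases, setting $k=Nw/m$ gives (A5) and $wk^{-\rho}\asymp\delta_N$.

**Step 1: controls that conceal the conditional means.** Let $\Xi$ consist of the six signed coordinate vectors in $\mathbb R^3$, and let $E_\xi$ denote the average over $\Xi$.

**Lemma 5.** *Let $a,b>0$ and $m(a^2+b^2)\le1/2$. There are unit vectors $\omega_t\in\mathbb R^3$ and numbers $\psi_t^\pm\in[1/6,1]$, depending only on the earlier signs $(x_i,z_i)_{i<t}$, such that for both $\varsigma=\pm1$ and all $(x_t,z_t)_{t\le m}\in\{\pm1\}^{2m}$,*
$$E_\xi\prod_{t=1}^m(1+\varsigma b\,x_t\,\xi^\top\omega_t)(1+a\,z_t\,\xi^\top\omega_t)=\prod_{t=1}^m(1+\varsigma ab\,\psi_t^\varsigma x_tz_t). \tag{A6}$$

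*Proof.* Let $F_t^\varsigma(\xi)$ be the product on the left through date $t$. Choose $\omega_t$ orthogonal to both vectors $\sum_\xi\xi F_{t-1}^\pm(\xi)$. The terms linear in $\xi$ then vanish, and (A6) follows by induction with
$$\psi_t^\varsigma=\frac{\sum_\xi(\xi^\top\omega_t)^2F_{t-1}^\varsigma(\xi)}{\sum_\xi F_{t-1}^\varsigma(\xi)}\le1.$$
The denominator is at most $6(1+ab)^m<8$. Also, $F_{t-1}^\varsigma(\xi)F_{t-1}^\varsigma(-\xi)\ge1-m(a^2+b^2)\ge1/2$. Pairing $\xi$ with $-\xi$ shows that the numerator is at least $\sqrt2$. ∎

**Step 2: moment matching.** Put $D=\lceil3\log_2N\rceil$, $\bar\lambda=D/(4\mathrm e)$ and $\chi=\bar\lambda/(5D^2)$. Let $\lambda_0,\dots,\lambda_D$ be the extremal points of the degree-$D$ Chebyshev polynomial on $[\bar\lambda/D^2,\bar\lambda]$. Let $\sigma_i$ be the values at zero of the associated Lagrange basis polynomials. Their signs alternate, so interpolation gives
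$$\sum_i\sigma_i=1,\qquad\sum_i\sigma_i\lambda_i^j=0\quad(1\le j\le D),\qquad\sum_i|\sigma_i|=\cosh\Big(D\log\frac{D+1}{D-1}\Big)\le5.$$

Define an intensity and a label by $(\Lambda,\ell)=(\lambda_i,\operatorname{sign}\sigma_i)$ with probability $\chi|\sigma_i|/\lambda_i$, and $(\Lambda,\ell)=(0,1)$ otherwise. Then
$$E(\ell\Lambda)=\chi,\qquad\chi\le E\Lambda\le5\chi. \tag{A7}$$
Let $\pi_\pm(n)$ be the probability that $\ell=\pm1$ and a Poisson$(\Lambda)$ count equals $n$. That count has second moment at most $5\chi(1+\bar\lambda)\le1$. Moreover,
$$\pi_+(n)-\pi_-(n)=\chi\sum_i\sigma_i\exp(-\lambda_i)\lambda_i^{n-1}/n!\qquad(n\ge1).$$
Expanding the exponential and using the vanishing moments gives
$$\sum_{n\ge2}|\pi_+(n)-\pi_-(n)|\le\frac{5\chi}{\bar\lambda}\sum_{j\ge D+2}\frac{(2\bar\lambda)^j}{j!}\le2^{-D}. \tag{A8}$$

**Step 3: stationary processes.** Partition $[0,1]^q$ into $J$ equal cubes, where $J$ is the least $q$th power exceeding $2k/\chi$. Thus $J\asymp k\log N$. Set
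$$a=J^{-s/q}/\log N,\qquad b=J^{-r/q}/\log N.$$
By (A5), $m(a^2+b^2)\to0$.

Fix a map $H$ from $[0,1]^q$ to the unit ball of $\mathbb R^3$ that vanishes near the boundary and whose image contains the unit sphere. For $q\ge2$, spherical coordinates and a cutoff give a smooth $H$. For $q=1$, composing spherical coordinates with the Hilbert curve gives a $1/2$-Hölder $H$. This is enough, because $r,s<1/2$ in that case. Let $H_Q$ be $H$ rescaled to the cube $Q$.

A *spell* in $Q$ lasts $m$ dates. At its $t$th date, the controls are a prescribed point of $Q$ at which $H_Q=\omega_t$, and $(B,Z)=(x_t,z_t)$. Put $\bar c_t=ab(\psi_t^++\psi_t^-)/2$. Each cube has one of the following types, specified by the conditional density of $(x_t,z_t)$ relative to two fair signs:

- Type $(\varsigma,\xi,j)$, for $j\in\{-1,0,1\}$, has density
$$(1+\varsigma bx\,\xi^\top\omega_t)(1+az\,\xi^\top\omega_t)+j\bar c_txz.$$
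Here $p=\varsigma b\,\xi^\top H_Q$, $\mu=a\,\xi^\top H_Q$, and the conditional covariance is $j\bar c_t$.
- Type $*$ has density $1+ab\psi_t^+xz$. Here $p=\mu=0$ on $Q$, and the conditional covariance is $ab\psi_t^+$.

Every assignment of types satisfies Assumption 2 for large $N$.

At each date, make an independent attempt with probability $\pi_0=2^{-\kappa-2}w/m$. A spell starts when there is an attempt and there was none in the preceding $m-1$ dates. Spells therefore do not overlap. Each spell independently selects a cube, with probabilities proportional to given intensities $\Lambda_Q$, and uses fresh randomness. Outside spells, $M_t=0$ and $B_t,Z_t$ are independent fair signs.

Assumption 1 holds. The past reveals the position within a spell, so $c_t$ is the covariance listed above.

Attach all randomness of a spell to its starting date. The observation at date $t$ then depends only on independent inputs dated $t-2m+2,\dots,t$. Replacing all inputs through date zero by an independent copy changes the future with probability at most $4m\pi_0$. Hence
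$$\beta(t)\le2^{-\kappa}w\,\mathbf 1\{t<2m\}\le(\tau/t)^\kappa. \tag{A9}$$
All these processes belong to $\mathcal P$.

**Step 4: reduction to independent cubes.** In each prior below, the pairs $(\Lambda_Q,\ell_Q)$ follow Step 2, and the intensity, label and type are independent across cubes. On the negligible event that all intensities vanish, use no spells.

Consider the experiment that supplies Poisson$(\Lambda_Q)$ complete spells from each cube. By Chebyshev's inequality, with probability tending to one it supplies at least $k$ spells, while at most $k$ spells meet the sample period. Shuffling the supplied spells and generating the attempts therefore simulates our sample with total variation error $o(1)$. It is enough to show that two priors are indistinguishable in this experiment.

We also need the value of $\theta_N$. Let $\Gamma_Q$ be the expected sum of conditional covariances over a spell in $Q$, given its type. Such sums are bounded by $mab$. The number of complete spells in the sample has mean $\bar V\asymp k$. Its variance is at most $\bar V$, because any two starting events are either independent or disjoint. Chebyshev's inequality, applied to the spells and then to the cubes, gives
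$$\theta_N=\frac{\bar V}N\Big\{\frac{E(\Lambda_Q\Gamma_Q)}{E\Lambda_Q}+o_p(mab)\Big\}. \tag{A10}$$
Note that $\bar Vmab/N\asymp wab\asymp wk^{-\rho}/\log^{2+\rho}N$.

**Step 5: estimation.** Under the first prior, give type $*$ to cubes with label $+1$. Give the other cubes type $(+1,\xi,0)$, with $\xi$ uniform. Under the second prior, reverse the labels' roles.

By (A6), the two kinds of cube give the same law for a single spell. By (A8), the two Poisson experiments are then within total variation $J2^{-D}\to0$. Type $*$ has $\Gamma_Q\ge mab/6$, so (A7) shows that the ratios in (A10) differ by at least $mab/30$.

An estimator with error below $\underline\delta_N=o(wab)$ would identify the prior with probability tending to one. Its failure probabilities under the two priors must therefore sum to at least $1-o(1)$. This proves part (1).

**Step 6: testing.** Under the null prior, a cube with label $\ell$ has type $(\ell,\xi,0)$. Under the alternative prior, it has type $(\varsigma,\xi,\ell)$. In both, $\varsigma$ and $\xi$ are independent and uniform. The null prior is supported on $\mathcal P_0$.

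Write $d_H(F,F')=\|\sqrt F-\sqrt{F'}\|_2$, also for unnormalized densities. Its square is jointly convex, and is subadditive over products of probability laws. We need two further facts.

(a) If conditional densities that are bounded away from zero differ by at most $\epsilon$ at each of $m$ dates, then $d_H^2\le Cm\epsilon^2$. This follows by multiplying lower bounds for the conditional affinities.

(b) If $y_1,\dots,y_n$ are martingale differences under a law $F$, with $|y_t|\le\epsilon\le1$, then
$$d_H\Big(F,\ \frac F2\Big\{\prod_t(1+y_t)+\prod_t(1-y_t)\Big\}\Big)\le Cn\epsilon^2. \tag{A11}$$

To prove (b), we may assume $n\epsilon^2\le1$. Let $A_t$ and $O_t$ be the half-sum and half-difference of the two products through date $t$. Then $A_t=A_{t-1}+y_tO_{t-1}$ and $O_t=O_{t-1}+y_tA_{t-1}$. Orthogonality gives, in turn, $E(A_t^2+O_t^2)\le\mathrm e$, $EO_t^2\le\mathrm e\,t\epsilon^2$, and $E(A_n-1)^2\le\mathrm e\,n^2\epsilon^4$. This proves (A11).

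By (a), changing $j$ from $+1$ to $-1$ changes the law of a spell by $O(\sqrt m\,ab)=o(1)$ in total variation. It thus changes the expectation of $\sum_t\bar c_t\in[mab/6,mab]$ by $o(mab)$. Equations (A7) and (A10) now show that $\theta_N\ge cwab$ with probability tending to one under the alternative prior.

It remains to compare the experiments. Put $\Delta=\sqrt m\,ab(a+b)$. For large $N$,
$$m(ab)^2\le\Delta\le ab.$$

*Cubes with $n\ge2$ spells.* By (A8), we may replace $\pi_+(n)$ and $\pi_-(n)$ by their average, at a total variation cost of $O(J2^{-D})$ over all cubes. The null then has a uniform $(\varsigma,\xi)$ and $j=0$. The alternative has the same law of $(\varsigma,\xi)$ and an independent fair sign $j$. By (A11), their distance is at most $Cnm(ab)^2\le Cn\Delta$.

*Cubes with one spell.* Fix $\ell$, and write $h=(1+\varsigma bx\,\xi^\top\omega_t)(1+az\,\xi^\top\omega_t)$. The alternative conditional density is $h+\ell\bar c_txz$. It differs by $O(ab(a+b))$ from $h(1+\ell\bar c_txz)$, whose mass is $1+O((ab)^2)$.

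Apply (a) after normalizing the latter expression, and then remove the normalizing factors, whose product is $1+O(m(ab)^2)$. Averaging over $\xi$ by (A6), we find that the alternative spell density given $\varsigma$ is within distance $C\Delta$ of
$$\prod_t(1+\varsigma ab\psi_t^\varsigma x_tz_t)(1+\ell\bar c_tx_tz_t).$$
The definition of $\bar c_t$ gives $\varsigma ab\psi_t^\varsigma+\ell\bar c_t=\ell ab\psi_t^\ell+\varsigma\bar c_t$. Up to a factor $1+O(m(ab)^2)$, the last product therefore equals
$$\prod_t\{1+(\ell ab\psi_t^\ell+\varsigma\bar c_t)x_tz_t\}.$$
By (A11), its average over $\varsigma$ is within $Cm(ab)^2$ of $\prod_t(1+\ell ab\psi_t^\ell x_tz_t)$. By (A6), this is exactly the null density. The distance for one spell is thus at most $C\Delta$.

The number of spells in a cube has bounded second moment. Summing squared distances over the cubes, we conclude that the total variation distance between the experiments is at most
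$$C\{Jm(ab)^2(a+b)^2\}^{1/2}+o(1). \tag{A12}$$
If $\rho\ge1/2$, this is at most $CJ^{1/2-\rho}/\log^2N+o(1)\to0$. Part (2) follows. ∎

### A.3 Proof of Theorem 3

The first entry of the minimum in (2) exceeds $1/2$ exactly when $r+s>q/2$. The second does so exactly when $\max(r,s)+\kappa\min(r,s)>q/2$. Thus (1) is equivalent to $\gamma>1/2$, and its strict reverse is equivalent to $\gamma<1/2$.

*Part (1).* Hölder classes are nested up to a change of radius, so we may use the tuning exponents. Theorem 1 gives $\sqrt N(\widehat\theta_N-\theta_N^*)=o_p(1)$. Lemma 4 with $n=N$ gives
$$\widehat\sigma^2-N^{-1}\sum_t\varepsilon_t^2\zeta_t^2=o_p(1).$$
This average has variance at most $CN^{-1}\{1+\sum_{t\le N}\beta(t)\}\to0$.

Under $\mathcal H_0$, the variables $\varepsilon_t\zeta_t/(\sigma\sqrt N)$ are martingale differences. They tend to zero uniformly, and their sum of squares tends to one in probability. By McLeish (1974), their sum is asymptotically standard normal along every sequence of admissible null laws. The power statement follows from $\widehat\theta_N-\theta_N=O_p(N^{-1/2})$ and $\widehat\sigma\le4$.

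*Part (2).* Here $\max(r,s)<q/2$. If $\rho\ge1/2$, apply Theorem 2(2). If $\rho<1/2$, increase the smoothness exponents until the new values $\rho',\nu'$ satisfy $\rho'<1/2$ and $2\rho'+\nu'>1$. Use Section A.2 with these exponents, $m=w=1$ and $k=N$. The resulting laws belong to $\mathcal P$. The bound (A12) tends to zero because $J^{1-2\rho'-\nu'}\to0$, and the separation is at least $N^{-\rho'}/\log^3N$. ∎

### A.4 Proof of Corollary 1

Fix $\kappa>\max\{3,\rho/(1-\rho)\}$. Since $\exp(-t/\tau)\le(\kappa\tau/t)^\kappa$, Theorem 1 applies with time scale $\kappa\tau$ and gives the upper bound. For the lower bounds, use Section A.2 with $m=\lfloor\tau\rfloor$ and $w=1$. By (A9), those processes satisfy
$$\beta(t)\le2^{-3}\mathbf 1\{t<2\tau\}\le\exp(-t/\tau).\qquad∎$$
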